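# Boundary Regularity and the Step Size of Stochastic Projected Gradient Descent with Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic projected gradient descent under a norm test that bounds the root-mean-square gradient error by $\theta$ times the norm of the reduced gradient. Without constraints, any $\theta$ can be compensated by a step size of order $\theta^{-2}$. We determine what remains of this trade-off on a compact convex set. First, every $\theta$ can be compensated if and only if the boundary is of class $C^{1,1}$. Second, on every such set of dimension at least two, the largest step size that guarantees convergence has exact order $\theta^{-6}$. If the test controls the $p$th moment of the error and the dimension is at least three, the exact exponent is $4+2/(p-1)$. Convergence is proved for non-convex objectives and is linear for strongly convex ones. The matching counterexamples are linear or nearly isotropic quadratic problems on which the method fails along every sample path.

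## 1. Introduction

The subject of this article is the stochastic program

$$\min_{x\in C}\ \big\{F(x)=\mathbb E[f(x;\xi)]\big\},$$

where $f$ is smooth in $x$ and $C\subseteq\mathbb R^n$ is closed and convex. Let $P$ be the Euclidean projection onto $C$. Stochastic projected gradient descent (SPGD) with step size $\alpha$ is the iteration

$$x_{k+1}=P\big(x_k-\alpha(\nabla F(x_k)+e_k)\big),\tag{1.1}$$

where $e_k$ is the error of a gradient averaged over a sample set $S_k$. Beiser, Keith, Urbainczyk, and Wohlmuth [1, Condition 3] choose $|S_k|$ so that

$$\mathbb E_k\big[\|e_k\|^2\big]\le\theta^2\|R(x_k)\|^2,\qquad R(x)=\alpha^{-1}\big(x-P(x-\alpha\nabla F(x))\big).\tag{1.2}$$

Here $\mathbb E_k$ is the expectation given the past, and $R$ is the reduced gradient.

The sample size required by (1.2) is proportional to $\theta^{-2}$. When $C=\mathbb R^n$ and $\nabla F$ is $L$-Lipschitz, every step size $\alpha<2/(L(1+\theta^2))$ gives convergence. Samples can therefore be exchanged for iterations at a fixed rate. We ask on which constraint sets such an exchange is possible, and what the rate is.

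Let $\alpha^*(\theta)$ be the supremum of the step sizes for which (1.2) guarantees convergence on $C$. For sets of dimension at least two and large $\theta$, we prove that

$$\alpha^*(\theta)\asymp\begin{cases}\theta^{-2}&\text{if $C$ is an affine subspace},\\ \theta^{-6}&\text{if $C$ is compact with a $C^{1,1}$ relative boundary},\\ 0&\text{if $C$ is any other compact convex set}.\end{cases}$$

Only the first line is classical. The second covers balls and ellipsoids. The third covers polytopes, and also continuously differentiable boundaries such as that of the $\ell^{3/2}$ ball. The precise statement is Theorem 5.1.

### 1.1. Literature review and motivation

The norm test goes back to [6, 5]. For unconstrained problems it is a growth condition on the stochastic gradient, and its interaction with the step size is well understood [12, 4, 2].

The results known to us for constrained problems restrict $\theta$. Linear convergence is proved in [1, Section 2.4] for sufficiently small $\theta$. Xie, Bollapragada, Byrd, and Nocedal [13] replace $R(x_k)$ by the mean of the sampled reduced gradient and require $\theta^2<1/2$. Bollapragada and Gupta [3] extend that condition to biased estimates and accelerated methods, with $\theta<1/2$. Cevher and Vũ [7] allow an arbitrary constant in a growth condition on the full gradient, which in general gives convergence only to a neighborhood of the solution.

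Our question comes from [1, Section 2.3]. A Taylor expansion shows there that the bias of the projected step is of second order when $P$ is twice differentiable and the samples are large. Together with the descent theorem of [1], this suggests that any $\theta$ is admissible when the boundary is smooth, with steps of order $\theta^{-2}$. However, $P$ is never differentiable on the boundary itself (Remark 2.1). We find that the first half of the suggestion is nevertheless true, and that the second half is false.

One of our ingredients is the Moreau envelope estimate of Davis and Drusvyatskiy [9]. Condat and Richtárik [8] recently used envelopes to obtain exact last-iterate bounds for proximal stochastic gradient descent, and they point out the first-order bias caused by the proximal map. Their variance bounds are prescribed in advance. In (1.2) the admissible variance depends on the iterate, and this feedback produces the effects studied here.

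### 1.2. Layout

Section 2 fixes the setting. Section 3 proves convergence for arbitrary $\theta$ on smooth sets. Section 4 contains the counterexamples. Section 5 combines these results and discusses their practical meaning.

## 2. The norm test with convex constraints

### 2.1. Preliminaries and notation

Components of $\nabla F$ and $e_k$ orthogonal to the affine hull of $C$ affect neither $R$ nor the iterates, and discarding them can only reduce the error. We therefore assume that $C$ has non-empty interior, so that $n=\dim C$.

We write $N(x)$ for the normal cone at $x\in C$. Recall that $P$ is non-expansive and that $x=P(y)$ if and only if $y-x\in N(x)$.

Let $\mathcal F(L,M)$ be the class of continuously differentiable functions for which $F_{\min}=\inf_CF$ is finite and, on $C$, the gradient is $L$-Lipschitz and bounded in norm by $M$.

Fix $p\in[2,\infty]$ and let $\bar p=p/(p-1)\in[1,2]$. At iteration $k$ we write $\|Y\|_{L^p}=(\mathbb E_k\|Y\|^p)^{1/p}$, with the usual meaning for $p=\infty$.

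**Condition A.** Control of the gradient error by the reduced gradient:

$$\mathbb E_k[e_k]=0,\qquad \|e_k\|_{L^p}\le\theta\|R(x_k)\|.$$

**Condition B.** Rolling ball: for some $\rho>0$, every point of $\partial C$ belongs to a closed ball of radius $\rho$ contained in $C$.

For $p=2$, Condition A is (1.2) with an unbiased estimator. For compact $C$, Condition B is the classical description of a $C^{1,1}$ boundary [11, Section 2.4]. Our proofs use Condition B directly.

*Remark 2.1.* The map $P$ is not differentiable at any $x\in\partial C$. Its derivative would fix every vector of $C-x$, and hence be the identity, while annihilating $N(x)$.

Descent in expectation can fail as a result. Take $C=[0,\infty)$, $F(x)=x$, $x_k=\alpha$, and $e_k=\pm\theta$ with equal probability. Condition A holds, but $\mathbb E_k[F(x_{k+1})]=(\theta/2)F(x_k)$. For $\theta>2$, no step size makes $F$ a Lyapunov function.

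### 2.2. Safe step sizes and traps

Fix $C$ and $L,M>0$. We call $\alpha$ *safe* if $R(x_k)\to0$ almost surely for every $F\in\mathcal F(L,M)$, every $x_0\in C$, and all errors satisfying Condition A. Let $\alpha_p^*(\theta)$ be the supremum of the safe step sizes, or zero if there are none.

A *trap* for $F$ and $\alpha$ is a non-empty finite set $X\subseteq C$ on which $R\ne0$, together with a finitely valued error $e^x$ for each $x\in X$. We require that $e^x$ satisfies Condition A at $x$ and that the resulting step (1.1) always ends in $X$. Started in a trap, the method has $\inf_k\|R(x_k)\|>0$ on every sample path.

*Remark 2.2.* Every trap arises from a smooth stochastic program. Let $\xi=(e^x)_{x\in X}$. Let $\chi$ be a smooth cutoff with small support that equals one near the origin, and set

$$f(y;\xi)=F(y)+\sum_{x\in X}\chi(y-x)\langle e^x,y-x\rangle.$$

Then $\mathbb E[f]=F$, and a single sample satisfies Condition A at every point of $X$.

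## 3. Adaptive sampling with smooth constraints

Throughout this section, $F\in\mathcal F(L,M)$ and Conditions A and B hold. Define

$$T=1+\theta,\qquad K=T^{\bar p},\qquad \ell=8T^2,\qquad\lambda=2^{10}K^2T^2,$$

and note that $T\le K\le T^2$. Replacing $F$ and $e_k$ by $\alpha F$ and $\alpha e_k$ reduces the analysis to $\alpha=1$. We use this normalization in all the lemmas, and we assume that

$$L+M/\rho\le1/(2\lambda).\tag{3.1}$$

We consider a single step and drop the index $k$. Write

$$g=\nabla F(x),\qquad y=x-g-e,\qquad x^+=P(y),\qquad d=x^+-x.$$

A superscript $+$ denotes evaluation at $x^+$. Stationarity will be measured by the slope

$$s(x)=\min_{v\in N(x)}\|\nabla F(x)+v\|.$$

Since $x=P(x+v)$ for $v\in N(x)$, we have $\|R(x)\|\le s(x)\le\|g\|$. At interior points, $s(x)=\|g\|$. Finally, set $Z=s(x)+\|e\|$, so that $\|Z\|_{L^p}\le Ts$.

### 3.1. One-step estimates

**Lemma 3.1.** *We have $\|d\|\le Z$, $s^+\le3Z$, and $F^+-F\le\frac12\|e\|^2$.*

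*Proof.* Non-expansiveness gives $\|d\|\le\|g+v+e\|$ for every $v\in N(x)$, which proves the first bound. Since $-(g+e+d)=y-x^+\in N(x^+)$ and $L\le1$,

$$s^+\le\|g^+-g-e-d\|\le3Z.$$

The same inclusion gives $\langle g+e+d,d\rangle\le0$. Hence

$$F^+-F\le\langle g,d\rangle+\tfrac L2\|d\|^2\le\|e\|\|d\|-\tfrac12\|d\|^2\le\tfrac12\|e\|^2.\qquad\square$$

For $1\le\tau\le\lambda$, define the Moreau envelope

$$\Phi_\tau(x)=\min_{z\in C}\Big\{F(z)+\frac1{2\tau}\|z-x\|^2\Big\}.$$

By (3.1), $\tau L\le\frac12$, so there is a unique minimizer $\hat x$. The vector $r_\tau(x)=(x-\hat x)/\tau$ satisfies

$$r_\tau(x)-\nabla F(\hat x)\in N(\hat x).\tag{3.2}$$

The next lemma is known, and part (iii) is the estimate of [9, Lemma 2.7]. We prove it to fix the constants.

**Lemma 3.2.** *On $C$, the following hold:*

1. *(i) $0\le F-\Phi_\tau\le\tau s^2$;*
2. *(ii) $r_\tau$ is $1/\tau$-Lipschitz;*
3. *(iii) $\mathbb E[\Phi_\tau^+]-\Phi_\tau\le-\frac14\|r_\tau\|^2+\frac1{2\tau}\mathbb E\|e\|^2$.*

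*Proof.* For $z\in C$ and $t=\|z-x\|$, we have $\langle g,z-x\rangle\ge-st$. Therefore

$$F(z)+\frac{t^2}{2\tau}\ge F(x)-st+\frac{t^2}{4\tau}\ge F(x)-\tau s^2.$$

Together with the choice $z=x$, this proves (i).

For two points $x,z\in C$, put $a=\hat x-\hat z$ and $b=r_\tau(x)-r_\tau(z)$. Monotonicity of $N$ and (3.2) give $\langle a,b\rangle\ge-L\|a\|^2$. Thus $\|x-z\|^2=\|a+\tau b\|^2\ge\tau^2\|b\|^2$, which is (ii).

By (3.2), $\hat x=P(\hat x+r_\tau-\nabla F(\hat x))$. Non-expansiveness and $\mathbb E[e]=0$ give

$$\mathbb E\|x^+-\hat x\|^2\le\big(1-\tfrac1\tau+L\big)^2\|x-\hat x\|^2+\mathbb E\|e\|^2\le\big(1-\tfrac1{2\tau}\big)\|x-\hat x\|^2+\mathbb E\|e\|^2.$$

Part (iii) follows from $\Phi_\tau^+\le F(\hat x)+\|x^+-\hat x\|^2/(2\tau)$. $\square$

From now on, $r=r_\lambda$. To make use of (iii), we must bound the accumulated variance by the accumulated values of $\|r\|^2$. On the boundary this can be done pointwise. The following lemma is the only place where Condition B is needed.

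**Lemma 3.3.** *If $x\in\partial C$, then $s(x)\le\frac32\|r(x)\|$.*

*Proof.* Every vector in $N(x)$ is normal to the inscribed ball at $x$. Hence $N(x)$ is a ray spanned by a unit vector $\nu(x)$, and the ball has center $x-\rho\nu(x)$. For $x,z\in\partial C$, the point $x-\rho\nu(x)+\rho\nu(z)$ lies in $C$, so

$$\rho\big(1-\langle\nu(x),\nu(z)\rangle\big)\le\langle\nu(z),z-x\rangle.$$

Adding the same inequality with $x$ and $z$ exchanged shows that $\|\nu(x)-\nu(z)\|\le\|x-z\|/\rho$.

Let $v=r-\nabla F(\hat x)\in N(\hat x)$. Since $\langle v,r\rangle\le0$, we have $\|v\|\le\|r-v\|\le M$. Either $v=0$, or $\hat x\in\partial C$ and $v=\|v\|\nu(\hat x)$. In both cases, (3.1) gives

$$s(x)\le\big\|\nabla F(x)+\|v\|\nu(x)\big\|\le\|r\|+(L+M/\rho)\|x-\hat x\|\le\tfrac32\|r\|.\qquad\square$$

### 3.2. A potential for the boundary layer

Just inside $C$, the slope contains the normal component of the gradient and can be far larger than $\|r\|$. The iterates cannot stay there for long, because an interior step either decreases $F$ in expectation or hits the boundary with appreciable probability. To record this, define the discontinuous potential

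$$U(x)=F(x)+K\|\nabla F(x)\|^2\,\mathbf 1_{\operatorname{int}C}(x).$$

**Lemma 3.4.** *If $x\in\operatorname{int}C$, then $\mathbb E[U^+]-U\le-\frac7{16}s^2$.*

*Proof.* Let $\pi$ be the probability that $x^+\in\partial C$. Outside this event, $x^+=y$. On it, $\|x^+-y\|\le\|x-y\|\le Z$. The inequalities of Hölder and Young give

$$\mathbb E\langle g,d\rangle\le\big(-1+T\pi^{1/\bar p}\big)s^2\le\Big(-1+\frac1p+\frac{K\pi}{\bar p}\Big)s^2\le\big(-\tfrac12+K\pi\big)s^2.$$

Next, $\|g^+\|\le s+LZ$ and $LT\le1$ imply

$$\mathbb E\big[\|g^+\|^2\,\mathbf 1_{\operatorname{int}C}(x^+)\big]\le(1-\pi+3LT)s^2.$$

We also have $\frac L2\mathbb E\|d\|^2\le\frac12LT^2s^2$. When these bounds are combined, the terms containing $\pi$ cancel:

$$\mathbb E[U^+]-U\le\big(-\tfrac12+\tfrac12LT^2+3LKT\big)s^2.$$

The claim follows from (3.1). $\square$

The potential $U$ jumps upward whenever an iterate leaves the boundary. To limit this cost, we switch it off where $\|g\|$ is already controlled by $\|r\|$. Set

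$$\omega=\max\Big\{1-\frac{6K\|r\|}{\|g\|},\,0\Big\},\qquad V=\omega U+(1-\omega)\Phi_\ell,$$

with $\omega=0$ where $g=0$. Note that $F_{\min}\le\Phi_\ell\le V\le U$.

**Lemma 3.5.** *At every $x\in C$,*

$$\mathbb E[V^+]-V\le-\tfrac14s^2+24K^2\|r\|^2.$$

*Proof.* We first bound the effect of a change in the weight. With $a=\|g\|$ and $b=6K\|r\|$, we have $a\omega=\max\{a-b,0\}$ and

$$a^+(\omega^+-\omega)=(a^+\omega^+-a\omega)+(a-a^+)\omega.$$

Lemmas 3.1 and 3.2(ii) therefore give

$$a^+|\omega^+-\omega|\le2|a^+-a|+|b^+-b|\le\Big(2L+\frac{6K}\lambda\Big)Z\le\frac{7K}\lambda Z.$$

By Lemma 3.2(i), $0\le U^+-\Phi_\ell^+\le(\ell+K)(s^+)^2\le9T^2a^+s^+$. Since $K\ge T$, we obtain

$$|\omega^+-\omega|\,(U^+-\Phi_\ell^+)\le\frac{63}{1024\,T}\,Zs^+.\tag{3.3}$$

Lemma 3.2(iii) also gives

$$\mathbb E[\Phi_\ell^+]-\Phi_\ell\le\tfrac1{16}s^2.\tag{3.4}$$

*Interior points.* Write

$$V^+-V=\omega(U^+-U)+(1-\omega)(\Phi_\ell^+-\Phi_\ell)+(\omega^+-\omega)(U^+-\Phi_\ell^+).$$

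Here $s^+\le\|g^+\|\le s+LZ$. By (3.3), the last term has expectation at most $\frac{63}{1024}(1+LT)s^2\le\frac1{16}s^2$. Lemma 3.4 and (3.4) then yield

$$\mathbb E[V^+]-V\le-\tfrac38s^2+\tfrac12(1-\omega)s^2.$$

Because $(1-\omega)s\le6K\|r\|$, the final term is at most $3Ks\|r\|\le\frac18s^2+18K^2\|r\|^2$. This proves the claim at interior points.

*Boundary points.* Now $U=F$, and we write

$$\begin{aligned}V^+-V={}&\omega(F^+-F)+(1-\omega)(\Phi_\ell^+-\Phi_\ell)\\&+(\omega^+-\omega)(F^+-\Phi_\ell^+)+K\omega^+\|g^+\|^2\,\mathbf 1_{\operatorname{int}C}(x^+).\end{aligned}$$

By Lemma 3.1 and (3.4), the first two terms together have expectation at most $\frac12T^2s^2$. The same bound holds for the third term, by (3.3), $\Phi_\ell^+\le F^+\le U^+$, and $s^+\le3Z$.

The fourth term is non-zero only if $x^+$ is interior and $6K\|r^+\|<\|g^+\|=s^+\le3Z$. In that case Lemma 3.2(ii) gives $6K\|r\|<4Z$. The fourth term is therefore at most

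$$9KZ^2\,\mathbf 1_{\{Z>t\}},\qquad t=\tfrac32K\|r\|.$$

Lemma 3.3 shows that $\|Z\|_{L^p}\le\frac32T\|r\|$. If $r=0$ or $p=\infty$, then $Z\le t$ almost surely and the term vanishes. Otherwise, since $T^p=K^{p-1}$,

$$\mathbb E\big[Z^2\mathbf 1_{\{Z>t\}}\big]\le t^{2-p}\|Z\|_{L^p}^p\le\tfrac94K\|r\|^2.$$

Collecting the four terms and using Lemma 3.3 once more, we find

$$\mathbb E[V^+]-V+\tfrac14s^2\le\big(T^2+\tfrac14\big)s^2+\tfrac{81}4K^2\|r\|^2\le\big(\tfrac{45}{16}+\tfrac{81}4\big)K^2\|r\|^2\le24K^2\|r\|^2.\qquad\square$$

### 3.3. Convergence

We now return to a general step size.

**Theorem 3.6 (Arbitrary $\theta$).** *Let $F\in\mathcal F(L,M)$, let Conditions A and B hold, and suppose that*

$$\alpha\Big(L+\frac M\rho\Big)\le2^{-11}(1+\theta)^{-2-2\bar p}.$$

*Put $\Delta=F(x_0)-F_{\min}+\alpha\|\nabla F(x_0)\|^2$. Then*

$$\sum_{k=0}^\infty\mathbb E\|R(x_k)\|^2\le1544\,(1+\theta)^{2\bar p}\,\frac\Delta\alpha.$$

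*In particular, $R(x_k)\to0$ almost surely. If $F$ is also $\mu$-strongly convex on $C$, with minimizer $x^*$, then*

$$\mathbb E\|x_k-x^*\|^2\le\frac{4\Delta}\mu\Big(1-\frac{\alpha\mu}8\Big)^k.$$

*Proof.* The statement is invariant under the normalization $\alpha=1$, which turns the step size restriction into (3.1). Let $\epsilon=1/(192K^2)$ and

$$W=(\Phi_\lambda-F_{\min})+\epsilon(V-F_{\min}).$$

Then $W\ge0$ and $W(x_0)\le(1+\epsilon)\Delta$. Since $T^2/(2\lambda)\le\epsilon/8$, Lemmas 3.2(iii) and 3.5 give

$$\mathbb E[W^+]-W\le-\tfrac18\big(\|r\|^2+\epsilon s^2\big).\tag{3.5}$$

Summing over $k$ yields $\sum_k\mathbb E[s(x_k)^2]\le8(1+1/\epsilon)\Delta\le1544K^2\Delta$. The first claim follows because $\|R\|\le s$.

Under strong convexity, $F(z)\ge F(x)-s(x)\|z-x\|+\frac\mu2\|z-x\|^2$ for $z\in C$. Hence $F-F_{\min}\le s^2/(2\mu)$. Moreover, $s(\hat x)\le\|r\|$ by (3.2), and $K\le\lambda\le1/(2\mu)$ by (3.1). It follows that

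$$\Phi_\lambda-F_{\min}\le\Big(\frac1{2\mu}+\frac\lambda2\Big)\|r\|^2\le\frac{\|r\|^2}\mu,\qquad V-F_{\min}\le\Big(\frac1{2\mu}+K\Big)s^2\le\frac{s^2}\mu.$$

Thus (3.5) implies $\mathbb E[W^+]\le(1-\mu/8)W$. The second claim now follows from

$$W(x)\ge\min_z\Big\{\frac\mu2\|z-x^*\|^2+\frac1{2\lambda}\|z-x\|^2\Big\}=\frac{\mu\|x-x^*\|^2}{2(1+\lambda\mu)}\ge\frac\mu3\|x-x^*\|^2.\qquad\square$$

*Remark 3.7.* On a half-space, the normal $\nu$ in Lemma 3.3 is constant. Theorem 3.6 then holds without the term $M/\rho$ and without any bound on the gradient.

*Remark 3.8 (Comparison to [1, 13, 3]).* Theorem 3.6 needs no restriction on $\theta$ and no condition on the bias of the projected step. Its constants do not depend on the dimension. In exchange it assumes Condition B, which Theorem 4.5 shows to be necessary for compact sets.

## 4. Counterexamples

In this section we specify an error by giving the distribution of the point $y=x-\alpha(\nabla F(x)+e)$ that is projected. The error is unbiased exactly when $\mathbb E[y]=x-\alpha\nabla F(x)$.

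### 4.1. The half-space

Let $H=\{(z,u):z\in\mathbb R^{n-1},\ u\ge0\}$ and

$$F_h(z,u)=\frac h2\big(\|z\|^2+u^2\big)+(1-h)u.$$

**Theorem 4.1 (Half-space).** *Assume one of the following:*

- *(a) $p=2$, $n\ge2$, $\theta\ge3$, and $h=108/(\theta^6-3\theta^2-2)$;*
- *(b) $p\in[2,\infty]$, $n\ge3$, $\theta\ge12$, and $h=144\cdot16^{\bar p}\,\theta^{-2-2\bar p}$.*

*Then $F_h$ has a trap in $H$ for $\alpha=1$, in which the inequality of Condition A is strict.*

*Proof.* We first describe the construction for parameters $q\in(h,1)$ and $w>0$. Put

$$\beta=1-\frac hq,\qquad\kappa=\frac{h(1+\beta)}{(1-q)\beta}.$$

Let $J\ge2$ be an integer with $\kappa\le1-\cos(2\pi/J)$. There is then a random variable $\zeta$ with values in $\{1,\exp(\pm2\pi i/J)\}$ and mean $1-\kappa$. Identify a plane in $\mathbb R^{n-1}$ with $\mathbb C$. If $J=2$, the real line suffices.

Let $z$ range over the $J$th roots of unity multiplied by $w/h$. The trap consists of the points

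$$b_z=(z,0),\qquad c_z=(\beta z,1).$$

The exact gradient step maps $(z,u)$ to $(1-h)(z,u-1)$. Hence $\|R(b_z)\|=w$ and $\|R(c_z)\|>1$. Choose $y$ as follows:

| Current point | With probability $q$ | With probability $1-q$ |
|---|---|---|
| $b_z$ | $c_z$ | $\big(z,-\frac{1-h+q}{1-q}\big)$ |
| $c_z$ | $\big(z,-\frac{1-q}q\big)$ | $c_{\zeta z}$ |

Every entry projects to a point of the trap. The mean of the last coordinate is $-(1-h)$ in the first row and $0$ in the second. The remaining coordinates also have the correct means, because

$$q\beta+1-q=1-h,\qquad q+(1-q)\beta(1-\kappa)=(1-h)\beta.$$

The errors are therefore unbiased. The two entries of the first row lie at a distance $\delta$ with

$$\delta^2=\frac{w^2}{q^2}+\frac{(2-h)^2}{(1-q)^2}.\tag{4.1}$$

*Case (a).* Let $\Theta=1+\theta^2\ge10$, so that $h=108/(\Theta^2(\Theta-3))$. Take

$$q=\frac3\Theta,\qquad w^2=\frac{18}{\Theta(\Theta-3)},\qquad J=2.$$

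Then $q\le0.3$, $h<0.16$, and $\beta\ge34/70$. Thus $\kappa<1$ and the construction applies. At $b_z$,

$$\mathbb E\|e\|^2=q(1-q)\delta^2<\Big(\frac1q-1\Big)w^2+\frac{4q}{1-q}=\theta^2w^2.$$

At $c_z$, the last coordinate has variance $1/q-1$. The variance of the other coordinates is

$$|z|^2\big(q+(1-q)\beta^2-(1-h)^2\beta^2\big)=h|z|^2\big(1+\beta+(2-h)\beta^2\big)\le\frac{4w^2}h=\frac{2\Theta}3.$$

The total is at most $\theta^2$, which is less than $\theta^2\|R(c_z)\|^2$.

*Case (b).* Take $q=w=(4/\theta)^{\bar p}\le1/3$. Then $h=144q^2/\theta^2\le q/3$, so $\beta\ge2/3$ and $\kappa\le4h<1$. Let $J$ be the largest power of two with $1-\cos(2\pi/J)\ge\kappa$. By maximality,

$$|\zeta-1|^2\le2\big(1-\cos(2\pi/J)\big)\le8\big(1-\cos(\pi/J)\big)<8\kappa<36h.$$

Suppose a random vector takes two values at distance $\delta$, with probabilities $q$ and $1-q$. Its centered $L^p$ norm is then at most $\delta q^{1/p}$, since $q(1-q)^p+(1-q)q^p\le q$. At $b_z$, (4.1) gives $\delta^2\le10$, and so

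$$\|e\|_{L^p}\le\sqrt{10}\,q^{1/p}=\frac{\sqrt{10}}4\theta w<\theta w.$$

At $c_z$, the same bound shows that the last coordinate of $e$ has $L^p$ norm at most $q^{1/p-1}=\theta/4$. On a return to the boundary, the rest of $e$ has length

$$|z|\big(1-(1-h)\beta\big)\le\frac wq+w\le\frac43.$$

Otherwise its length is

$$\beta|z|\,|\zeta-1+h|\le\frac{6w}{\sqrt h}+w\le\frac\theta2+\frac13.$$

Hence $\|e\|_{L^p}\le\frac34\theta+\frac13<\theta$. $\square$

*Remark 4.2.* Case (a) explains the exponent six. On the boundary, the reduced gradient has size $w\asymp\theta^{-2}$. With probability of order $\theta^{-2}$, an admissible error lifts the iterate into the interior, where it stays for about $\theta^2$ steps. There the reduced gradient has size about one, so the test admits errors of size $\theta\asymp\theta^3w$. For half of the time, the tangential motion thus behaves as if $\theta$ were $\theta^3$.

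The effect appears at moderate values. For $\theta=5$, the unconstrained method converges whenever $\alpha L<0.0769$, whereas a trap with four points exists in the half-plane at $\alpha L\approx0.0069$.

### 4.2. General sets with a boundary

Every boundary looks like that of a half-space near some point. Since the inequalities in Theorem 4.1 are strict, the trap can be moved there.

**Theorem 4.3.** *Let $C\ne\mathbb R^n$, and let $p,n,\theta,h$ be as in Theorem 4.1. For all $\alpha,\varepsilon>0$, there is a smooth function $F$ that has a trap in $C$ for the step size $\alpha$ and satisfies*

$$\sup_{\mathbb R^n}\big\|\nabla^2F-(h/\alpha)I\big\|\le\varepsilon,\qquad\inf_C\|\nabla F\|\le\varepsilon.$$

*Proof.* Take an interior point of $C$ and the largest ball around it that lies in $C$. After a rigid motion, this ball touches $\partial C$ at the origin and $C\subseteq H$. As $\sigma\to\infty$, the sets $\sigma C$ increase and eventually contain each interior point of $H$. The projection $P_\sigma$ onto $\sigma C$ therefore satisfies

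$$\|P_\sigma(y)-P_H(y)\|^2\le\operatorname{dist}(y,\sigma C)^2-\operatorname{dist}(y,H)^2\to0.$$

The convergence is locally uniform, because all these maps are non-expansive.

Let $X$ be the trap of Theorem 4.1. For large $\sigma$, define

$$c_z^\sigma=c_z,\qquad b_z^\sigma=P_\sigma(z,-1),\qquad v_z^\sigma=(z,-1)-b_z^\sigma.$$

In the table above, replace each entry of the form $(z,-t)$ by $b_z^\sigma+tv_z^\sigma$, and keep the probabilities. The new entry projects to $b_z^\sigma$ and converges to the old entry. For $x\in X$, let $y_x^\sigma$ be the resulting random point. Then

$$\eta_x=x^\sigma-\mathbb E[y_x^\sigma]-\nabla F_h(x^\sigma)\to0.$$

Fix a cutoff $\chi$ as in Remark 2.2 whose translates to the points of $X$ have disjoint supports, and put

$$G=F_h+\sum_{x\in X}\chi(\cdot-x)\langle\eta_x,\cdot-x\rangle.$$

For large $\sigma$ we have $\mathbb E[y_x^\sigma]=x^\sigma-\nabla G(x^\sigma)$, so the errors are unbiased for $G$. The errors and the reduced gradients converge to those of Theorem 4.1. By strictness, $\{x^\sigma:x\in X\}$ is eventually a trap for $G$ in $\sigma C$ with unit step size. In addition, $\nabla^2G\to hI$ uniformly and $\nabla G(0)$ stays bounded.

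Finally, set $F(x)=G(\sigma x)/(\alpha\sigma^2)$. The points $x^\sigma/\sigma$ form a trap for $F$ in $C$ with step size $\alpha$. Both required bounds hold once $\sigma$ is large. $\square$

### 4.3. Sets without a rolling ball

The following fact belongs to the theory of sets of positive reach [10]. We include a direct proof.

**Lemma 4.4.** *If $C$ is compact and Condition B fails, then $C$ contains arbitrarily small balls that touch $\partial C$ at two distinct points.*

*Proof.* Let $u=\operatorname{dist}(\cdot,\partial C)$ on $C$. Suppose, to the contrary, that for some $\rho>0$ every point with $0<u<\rho$ has a unique nearest boundary point. At such points $u$ is differentiable with a unit gradient, by Danskin's theorem.

Given an interior point $x$ and $\gamma\in(0,1)$, let $o$ maximize $\min\{u(o),\rho\}-\gamma\|o-x\|$ over $C$. The maximum is positive, so $u(o)>0$ and $\|o-x\|\le\rho/\gamma$. If $u(o)<\rho$, a small move along $\nabla u(o)$ would increase the maximized function. Hence $u(o)\ge\rho$.

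Now let $\gamma\to1$ and let $x$ tend to any boundary point. By compactness, that point belongs to a ball of radius $\rho$ contained in $C$. This is Condition B, a contradiction. $\square$

**Theorem 4.5 (Necessity of the rolling ball).** *Let $C$ be compact, with diameter $D$ and inradius $r_0$, and suppose that Condition B fails. Let $\theta\ge27D/r_0$ and $p\in[2,\infty]$. For all $\alpha,M>0$, some linear function $F$ with $\|\nabla F\|\le M$ has a trap consisting of two points.*

*Proof.* By Lemma 4.4, a ball in $C$ of radius $\varrho\le\min\{r_0/2,\alpha M\}$ touches $\partial C$ at two points $a\ne b$. Place the origin at its center, so that $a\in N(a)$ and $b\in N(b)$. Let $m=(a+b)/2$ and $v=(a-b)/2$. These vectors are orthogonal, and $\|m\|^2+\|v\|^2=\varrho^2$.

Let $c$ be the center of a ball of radius $r_0$ in $C$. Since $c+r_0a/\varrho\in C$,

$$\langle a,c\rangle\le\varrho^2-r_0\varrho\le-r_0\varrho/2.$$

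The same holds for $b$, and hence for $m$. As $\|c\|\le D$, we obtain

$$\|m\|\ge\varrho r_0/(2D).\tag{4.2}$$

Take $F(x)=-\langle m,x\rangle/\alpha$, whose gradient has norm at most $M$. From $a$, let $y=2a$ with probability $3/4$ and $y=2b$ with probability $1/4$. These points project to $a$ and $b$, respectively. Moreover, $\mathbb E[y]=a+m$, so the error is unbiased, and $\alpha\|e\|\le3\|v\|$. The step from $b$ is defined symmetrically.

It remains to bound $w=\alpha R(a)=a-P(a+m)$ from below. Let $z=\varrho m/\|m\|\in C$. The inclusions $m+w\in N(a-w)$ and $a\in N(a)$ give

$$\langle m+w,z-a+w\rangle\le0,\qquad\langle a,w\rangle\ge0.$$

Combining them, and using $(\varrho-\|m\|)^2\le\|v\|^2$, we find

$$\langle m,z-a\rangle\le\langle w,2v+m-z\rangle\le\sqrt5\,\|v\|\|w\|.$$

By (4.2), the left-hand side satisfies

$$\langle m,z-a\rangle=\frac{\|m\|\|v\|^2}{\varrho+\|m\|}\ge\frac{r_0}{4D}\|v\|^2.$$

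Therefore $R(a)\ne0$ and $\|e\|\le12\sqrt5\,(D/r_0)\|R(a)\|\le\theta\|R(a)\|$. The same argument applies at $b$. $\square$

*Remark 4.6.* At a corner, one fixed problem with additive noise can defeat every step size. On $C=[0,\infty)^2$, let $f(x;\xi)$ equal $3x^1-x^2$ or $3x^2-x^1$ with equal probability, where superscripts denote coordinates. Then $R(x)$ has coordinates $\min\{x^i/\alpha,1\}$, and each single-sample step increases one coordinate of $x$ by $\alpha$. If $x_0$ has a coordinate of size at least $\alpha$, then $\|R(x_k)\|\ge1$ for all $k$. Since $\|e_k\|=\sqrt8$, a single sample always satisfies (1.2) when $\theta\ge\sqrt8$.

## 5. The largest safe step size

We can now state the full classification. Note that $2+2\bar p=4+2/(p-1)$.

**Theorem 5.1.** *Let $C$ be closed and convex, of dimension $n\ge2$. Let $L,M>0$ and $p\in[2,\infty]$.*

*(i) If $C$ is affine, then $\alpha_p^*(\theta)=2/(L(1+\theta^2))$.*

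*(ii) Suppose that $C$ is compact with diameter $D$ and satisfies Condition B. Put $L_0=\min\{L,M/D\}$. For $\theta\ge3$,*

$$\frac{2^{-11}}{(L+M/\rho)(1+\theta)^6}\le\alpha_2^*(\theta)\le\frac{113}{L_0\,\theta^6}.$$

*If $n\ge3$ and $\theta\ge12$, then*

$$\frac{2^{-11}}{(L+M/\rho)(1+\theta)^{4+2/(p-1)}}\le\alpha_p^*(\theta)\le\frac{36864}{L_0\,\theta^{4+2/(p-1)}}.$$

*(iii) If $C$ is compact, with diameter $D$ and inradius $r_0$, and Condition B fails, then $\alpha_p^*(\theta)=0$ for all $\theta\ge27D/r_0$.*

*Proof.* Part (i) is standard. Here $R=\nabla F$ and

$$\mathbb E_k[F(x_{k+1})]\le F(x_k)-\alpha\big(1-\tfrac12\alpha L(1+\theta^2)\big)\|R(x_k)\|^2,$$

so every smaller step size is safe. For any other step size, $L_1=2/(\alpha(1+\theta^2))$ is at most $L$. Take a Huber function in $\mathcal F(L,M)$ that equals $\frac{L_1}2\|x\|^2$ near the origin. Start at a small $x_0\ne0$ in a fixed plane, and let $e_k=\pm\theta L_1x_k^\perp$ with equal probability, where $\perp$ denotes a quarter turn. Then $\|x_k\|$ is constant.

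In (ii), the lower bounds are Theorem 3.6. If $\alpha>h/L_0$, then the function of Theorem 4.3 belongs to $\mathcal F(L,M)$ for small $\varepsilon$, so $\alpha$ is not safe. The upper bounds follow, since $h\le113\,\theta^{-6}$ in case (a) and $144\cdot16^{\bar p}\le36864$ in case (b).

Part (iii) is Theorem 4.5. $\square$

*Remark 5.2 (Light tails).* Bounded errors improve the exponent from six to four, but they do not restore the unconstrained value two. Conditionally Gaussian errors that satisfy (1.2) also satisfy Condition A with the parameter $\theta\sqrt p$, for every finite $p$. Taking $p=2+\log(1+\theta)$ in Theorem 3.6 shows that steps of order $\theta^{-4}(\log\theta)^{-2}$ suffice for them. We do not prove a matching bound for Gaussian errors, since the traps of Theorem 4.1 use skewed distributions that depend on the iterate.

*Remark 5.3 (A stricter test).* The loss arises because (1.2) measures stationarity with the same short step that the method takes. Suppose that the test instead uses the reduced gradient $\bar R$ computed with the step $1/(2L)$. In the normalization $\alpha=1$, put $\tau=1/(2L)$. Then $\hat x=P(x-\tau\nabla F(\hat x))$, and so $\|\bar R\|\le\frac32\|r_\tau\|$. Lemma 3.2(iii) uses only $1\le\tau\le1/(2L)$. It therefore gives $\bar R(x_k)\to0$ almost surely on every closed convex set, provided that $\alpha L<\min\{1/2,1/(9\theta^2)\}$. This direct consequence of [9] restores the order $\theta^{-2}$, at the price of a second projection and of larger samples near the boundary.

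## 6. Conclusion

Under the reduced-gradient norm test, the geometry of the constraint set decides whether small samples can be offset by small steps. On a compact convex set this is possible for every $\theta$ exactly when a ball rolls freely inside the set. Even then, the step size must scale as $\theta^{-6}$ instead of $\theta^{-2}$, and a flat boundary already forces this order.

These results concern the idealized condition (1.2) and do not cover its sample-based approximations. They leave open the exact order for Gaussian errors, and for $p>2$ in dimension two.

## References

[1] F. Beiser, B. Keith, S. Urbainczyk, and B. Wohlmuth, *Adaptive sampling strategies for risk-averse stochastic optimization with constraints*, arXiv:2012.03844.

[2] R. Bollapragada, R. Byrd, and J. Nocedal, *Adaptive sampling strategies for stochastic optimization*, SIAM J. Optim., 28 (2018), pp. 3312–3343.

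[3] R. Bollapragada and S. Gupta, *On the convergence and complexity of proximal gradient and accelerated proximal gradient methods under adaptive gradient estimation*, arXiv:2507.14479.

[4] L. Bottou, F. E. Curtis, and J. Nocedal, *Optimization methods for large-scale machine learning*, SIAM Rev., 60 (2018), pp. 223–311.

[5] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu, *Sample size selection in optimization methods for machine learning*, Math. Program., 134 (2012), pp. 127–155.

[6] R. G. Carter, *On the global convergence of trust region algorithms using inexact gradient information*, SIAM J. Numer. Anal., 28 (1991), pp. 251–265.

[7] V. Cevher and B. C. Vũ, *On the linear convergence of the stochastic gradient method with constant step-size*, arXiv:1712.01906.

[8] L. Condat and P. Richtárik, *Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent*, arXiv:2611.32428.

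[9] D. Davis and D. Drusvyatskiy, *Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions*, arXiv:1802.02988.

[10] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959), pp. 418–491.

[11] L. Hörmander, *Notions of Convexity*, Birkhäuser, Boston, 1994.

[12] M. Schmidt and N. Le Roux, *Fast convergence of stochastic gradient descent under a strong growth condition*, arXiv:1308.6370.

[13] Y. Xie, R. Bollapragada, R. Byrd, and J. Nocedal, *Constrained and composite optimization via adaptive sampling methods*, arXiv:2012.15411.
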